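# Coherence-Free Physical-Support Confidence Sets for Generic Sparse Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearly parallel atoms are a basic obstacle to learning a dictionary and to interpreting a sparse support physically. For a simplex-shaped block with separation $s$ and a common Bernoulli–Gaussian coefficient law, the best resolution from $N$ calibration signals is known to be $\min\{s,N^{-1/2}s^{-2}\}$. Other geometries can be much worse.

We prove that this loss is exceptional. For arbitrary sub-Gaussian amplitude laws and almost every vector of activation probabilities, the atoms of **every** dictionary in $\mathbb R^q$ can be localized at the optimal rate
$$
\sqrt{q/N},
$$
with a constant that does not depend on the dictionary. No incoherence, rank or atom-separation condition is needed. The coefficient laws, the number of atoms and the noise covariance may all be unknown. We construct honest physical-support confidence sets that attain this rate once the deployment data resolve the support. For every tuple of sub-Gaussian laws, we also determine the profiled Hellinger distance between nearby dictionaries. For symmetric laws specified up to a fixed neighborhood, the root-$N$ rate holds uniformly over dictionaries if and only if their higher cumulant sequences are linearly independent.

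The proofs use the complex zeros of the moment generating function, which remain separated when atoms collide. These zeros also give an estimator consisting of a scalar root search and weighted averages of the data.

**Index Terms:** dictionary learning, physical-support inference, coherent atoms, independent component analysis, entire functions, minimax rates

## 1. Introduction

In dictionary calibration one observes $N$ independent copies of
$$
Y=\sum_{j=1}^nX_jd_j+\xi\in\mathbb R^q,\qquad \|d_j\|=1,\tag{1}
$$
with independent latent coefficients $X_j$ and Gaussian noise $\xi$. The learned atoms are then used to explain a new deployment signal. Each atom stands for a material, a location or a source, so the explanation is only as precise as the calibration of the atoms involved.

Peng [1] quantified this limitation for a block of affinely independent atoms at mutual distance of order $s$. With identically distributed Bernoulli–Gaussian coefficients, the optimal physical resolution is
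$$
s\wedge\frac1{\sqrt N\,s^2}.\tag{2}
$$
Resolving the block therefore takes $N\gtrsim s^{-6}$ signals. For $n$ atoms in arbitrary position, the worst-case error is of order $N^{-1/(2n)}$ [2].

The cancellation behind (2) comes from averaging over *exchangeable* supports. Distinct physical sources have no reason to be exchangeable. We therefore ask whether the barrier is caused by coherence itself, and for which coefficient laws it exists.

For generic sub-Gaussian laws there is no barrier. In the block above, fixed and distinct activation probabilities change (2) into
$$
s\wedge\frac1{\sqrt N},\tag{3}
$$
so that $N\gtrsim s^{-2}$ suffices. The root-$N$ bound holds for all geometries and requires no parametric model for the coefficients.

To see why, let $M_j(z)=\mathbb Ee^{zX_j}$. The moment generating function of $Y$ vanishes exactly on the complex hyperplanes $\{t:t^\top d_j=\zeta\}$ with $M_j(\zeta)=0$. The atom determines the normal of such a hyperplane, and the coefficient law determines its offset. When two atoms with different zeros collide, their hyperplanes become parallel but do not merge. Each can still be located at the parametric rate.

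We make four contributions.

1. We prove a Lipschitz inverse bound from the observation law to the set of atoms in a nonparametric model (Theorem 3.1). For almost all activation probabilities it holds uniformly over all dictionaries.
2. We obtain honest physical-support confidence sets with calibration error $\sqrt{q/N}$, and the minimax law (3) (Theorem 3.2 and Corollary 3.3).
3. For arbitrary sub-Gaussian laws, we characterize the statistical distance between nearby dictionaries and derive an exact criterion for a coherence barrier under symmetric laws (Theorem 3.4 and Corollary 3.5). The criterion fails for exponential tails (Proposition 3.6).
4. We give an explicit estimator that needs no bank of candidate dictionaries (Theorem 4.1).

Three lines of earlier work are relevant.

- **Dictionary learning and independent component analysis (ICA).** Identifiability theory excludes parallel columns [3], and recovery bounds typically depend on coherence or conditioning [4, 5]. Sum-of-squares methods allow coherent atoms under Hausdorff loss, at an accuracy tied to sparsity [6]. Adaptation to unknown laws is classical for an invertible mixing matrix [7]. The closest results are [1, 2], which assume fixed dimension, Gaussian amplitudes and a shared activation probability. In [2], atoms with different gains count as separated, which gives a parametric special case of the phenomenon studied here.

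- **Singular mixtures.** Colliding components slow estimation in finite mixtures [8]. Equal-weight mixtures can be analyzed by perturbation of polynomial roots [9]. Our Lemma S2 is an analogue, for entire functions, of Ostrowski's classical root perturbation argument. Comparing a statistical distance with generators of an ideal is an idea from singular learning theory [10].

- **Zeros of transforms.** Zeros are a standard tool in the factorization of probability laws [11] and in zero-sheet deconvolution [12]. Xiao et al. [13] note that zero lines of an ICA characteristic function are normal to the columns, and study local estimation from a known real zero. We use unknown complex zeros to obtain bounds that are uniform through collisions.

## 2. Model and Nonparametric Physical-Support Inference

All proofs are in the Supplementary Material. The letters $c,C$ denote positive constants that may change between lines. A tilde marks a competing model.

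### 2.1 Calibration and deployment model

In (1), let $q\ge2$ and let each $X_j$ be sub-Gaussian. Gains are absorbed into the coefficient laws. The noise is independent of the coefficients, with arbitrary mean and possibly singular covariance. The parameter $\theta$ collects $n$, $D=(d_1,\dots,d_n)$, the coefficient laws and the noise law.

**Assumption 2.1 (Light tails and visible atoms).**

(a) $\mathbb P_\theta(|u^\top Y|>t)\le2e^{-t^2/K^2}$ for all unit vectors $u$ and all $t\ge0$.

(b) Each $M_j$ has a complex zero of modulus at most $R$.

Write $\Theta(K)$ for the class satisfying (a), and $\Theta(K,R)$ for the class satisfying both conditions.

Condition (b) quantifies non-Gaussianity. By Hadamard's factorization theorem, a sub-Gaussian law with zero-free $M_j$ is Gaussian or constant. If $\mathbb Ee^{t(X_j-\mathbb EX_j)}\le e^{K_0^2t^2}$ and the fourth cumulant is $\kappa\ne0$, the Borel–Carathéodory coefficient inequality shows that $R=7K_0|\kappa|^{-1/2}$ suffices.

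The deployment experiment and the target follow [1]. Independently of calibration, we observe
$$
Z_1,\dots,Z_T\overset{\rm iid}{\sim}\mathcal N(D_Sx,\sigma^2I_q),\qquad |S|=r,\quad 0<\beta_-\le|x_j|\le\beta_+,\quad\sigma\le\sigma_+.
$$
The physical support is the set of lines $\vartheta(D,S)=\{[d_j]:j\in S\}$. Lines are compared by $d_{\rm pr}(d,\tilde d)=\{1-(d^\top\tilde d)^2\}^{1/2}$, and sets of lines by the induced Hausdorff distance $d_H$. We write $d_H(D,\tilde D)$ for the distance between the full sets of atoms.

### 2.2 The zero constellation

Define the *zero constellation* as the multiset
$$
\mathcal A(\theta)=\{d_j/\zeta:\ 1\le j\le n,\ M_j(\zeta)=0\}\subset\mathbb C^q,
$$
with zeros repeated according to multiplicity. On $\mathbb C^q$, norms are Hermitian and $u^\top a$ is bilinear. For real $u$,
$$
f_u(z):=\mathbb Ee^{zu^\top Y}=\mathbb Ee^{zu^\top\xi}\prod_jM_j(zu^\top d_j).\tag{4}
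$$
The zeros of $f_u$ are therefore the numbers $1/(u^\top a)$ with $a\in\mathcal A(\theta)$ and $u^\top a\neq0$.

Let $\Theta_\gamma(K,R)\subset\Theta(K,R)$ consist of the models whose constellation points of norm at least $1/(4R)$, counted with multiplicity, are pairwise at least $\gamma$ apart. Either the geometry or the laws can supply this separation.

**Lemma 2.2 (Two sources of separation).** For real unit vectors $d,\tilde d$ and nonzero complex $\zeta,\tilde\zeta$,
$$
\Big\|\frac d\zeta-\frac{\tilde d}{\tilde\zeta}\Big\|\ge\max\left\{\frac{d_{\rm pr}(d,\tilde d)}{|\zeta|},\ \min_\pm\Big|\frac1\zeta\pm\frac1{\tilde\zeta}\Big|\right\}.
$$

Call a tuple of non-Gaussian laws *coprime* if all zeros of each $M_j$ are simple, and $M_i(\zeta)=0$ implies $M_j(\pm\zeta)\ne0$ for $j\ne i$.

**Proposition 2.3 (Generic laws separate every dictionary).**

(i) Fix $n$ coprime sub-Gaussian laws, and a bound on the norm of the noise mean and the operator norm of its covariance. For all sufficiently large $K,R$ there is $\gamma>0$ such that every dictionary with $n$ atoms, in every dimension, gives a model in $\Theta_\gamma(K,R)$.

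(ii) Let $X_j=B_jV_j$, where $B_j\sim\operatorname{Bernoulli}(p_j)$ and the independent amplitudes $V_j$ have arbitrary sub-Gaussian laws other than $\delta_0$. These laws are coprime for Lebesgue-almost every $p\in(0,1)^n$. For standard Gaussian amplitudes, they are coprime exactly when the $p_j$ are distinct.

### 2.3 Confidence correspondence

Let $G^\theta_u(t)=\mathbb P_\theta(u^\top Y>t)$, and define a weighted sliced Wasserstein distance by
$$
\|G\|_K=\sup_{\|u\|=1}\int_0^\infty e^{t^2/(4K^2)}|G_u(t)|\,dt,\qquad W(\theta,\tilde\theta)=\|G^\theta-G^{\tilde\theta}\|_K.
$$
Set $\widehat G_u(t)=N^{-1}\sum_i\mathbf 1\{u^\top Y_i>t\}$ when $e^{-t^2/K^2}\ge q/N$, and $\widehat G_u(t)=0$ otherwise. Let $H$ denote the Hellinger distance between single-observation laws.

**Lemma 2.4 (Calibration statistic).** There is an absolute constant $C_1$ such that, on $\Theta(K)$,
$$
\mathbb E_\theta\|\widehat G-G^\theta\|_K\le C_1K\sqrt{q/N},\qquad W(\theta,\tilde\theta)\le C_1K\,H(\theta,\tilde\theta).
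$$

Fix $\alpha_D,\alpha_T\in(0,1)$, put $1-\alpha=(1-\alpha_D)(1-\alpha_T)$, and set
$$
\epsilon_N=\frac{C_1K}{\alpha_D}\sqrt{\frac qN},\qquad \tau_{T,q}=\sigma_+\sqrt{\chi^2_{q,1-\alpha_T}/T}.
$$
Using the retain-and-project construction of [1], we report
$$
\widehat{\mathfrak C}=\Big\{\vartheta(\tilde D,\tilde S):\ \tilde\theta\in\Theta(K,R),\ \|\widehat G-G^{\tilde\theta}\|_K\le\epsilon_N,\ \|\bar Z-\tilde D_{\tilde S}\tilde x\|\le\tau_{T,q}\Big\},\tag{5}
$$
where $(\tilde S,\tilde x)$ ranges over admissible deployment representations. The construction does not use $n$, $\gamma$, a block or a separation scale.

## 3. Coefficient Laws, Coherence, and Minimax Physical Resolution

We first show that a separated constellation makes calibration stable, and transfer this stability to the physical support. We then treat arbitrary laws and identify when a barrier occurs.

### 3.1 Calibration stability at arbitrary coherence

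**Theorem 3.1 (Coherence-free inverse bound).** There is $C=C(K,R,\gamma)$ such that
$$
d_H(D,\tilde D)\le C\,W(\theta,\tilde\theta)
$$
for all $\theta\in\Theta_\gamma(K,R)$ and $\tilde\theta\in\Theta(K,R)$.

Only one of the two models must be separated. The other may have different laws, different noise and a different number of atoms. Given $K,R,\gamma$, the constant depends on neither the dimension nor the dictionary sizes. By Proposition 2.3, for generic laws one constant covers all dictionaries, including overcomplete ones and those with repeated atoms.

### 3.2 Coverage and optimal physical resolution

The next result compares (5) with the supports that would remain plausible if $D$ were known.

**Theorem 3.2 (Coverage and resolution).** Let $\rho_N=C\sqrt{q/N}$ for a suitable $C=C(K,R,\gamma,\alpha_D)$.

(i) For every $\theta\in\Theta(K,R)$ and admissible $(S,x)$, we have $\vartheta(D,S)\in\widehat{\mathfrak C}$ on an event of probability at least $1-\alpha$.

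(ii) If $\theta\in\Theta_\gamma(K,R)$, then on the same event every member of $\widehat{\mathfrak C}$ lies within $\rho_N$ of $\vartheta(D,S')$ for some $S'$ satisfying
$$
|S'|\le r,\qquad\operatorname{dist}(D_Sx,\operatorname{span}D_{S'})\le2\tau_{T,q}+r\beta_+\rho_N.\tag{6}
$$
If only $S'=S$ satisfies (6), then $\operatorname{diam}\widehat{\mathfrak C}\le2\rho_N$.

(iii) An estimator using only $K$ and $R$ satisfies $\mathbb E_\theta d_H(\widehat D,D)\le\rho_N$ on $\Theta_\gamma(K,R)$. The order $1\wedge\sqrt{q/N}$ cannot be improved, even for one atom with a known law and noise $\mathcal N(0,\nu I_q)$, $\nu>0$.

For a direct comparison with (2), fix $n=q\ge4$, $2\le r\le q-1$, a unit vector $u_\star$, and constants $C_0\ge2$ and $0<c_0\le1$. For $0<s\le1/2$, consider dictionaries with
$$
\max_j\|d_j-u_\star\|\le C_0s,\qquad\sigma_{\min}(D)\ge c_0s.
$$
This is the block geometry of [1] without its separated competing atom. Let the amplitudes be standard Gaussian and the noise be $\mathcal N(0,\nu I_q)$, with $\nu$ in a compact subinterval of $(0,\infty)$. The unknown $p_j$ lie in a compact subinterval of $(0,1)$ and satisfy $|p_i-p_j|\ge\eta>0$ for $i\ne j$.

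Assume that this class is nonempty. Let $\mathcal R_{N,T}(s,\eta)$ be the minimax expected diameter over correspondences with coverage $1-\alpha>1/2$ on it.

**Corollary 3.3 (Removal of the sixth-order barrier).** There are constants $c,C$ independent of $N,T,s,\eta$, and $C_\eta$ independent of $N,T,s$, such that for $Ts^2\ge C$,
$$
c\Big(s\wedge\frac1{\sqrt N}\Big)\le\mathcal R_{N,T}(s,\eta)\le\min\Big\{Cs,\ \frac{C_\eta}{\sqrt N},\ \frac C{\sqrt N\,s\eta}\Big\}.
$$

For fixed $\eta$ this proves (3). The last term shows that the sample size needed to resolve the block falls below order $s^{-6}$ as soon as $\eta\gg s$.

### 3.3 When the coefficient laws create a barrier

Now fix $n$, $q$ and any tuple $\mathcal L^0$ of sub-Gaussian laws. Let $\kappa_k\in\mathbb R^n$ be the vector of their $k$th cumulants, and define
$$
\mathcal V_+=\operatorname{span}\{\kappa_4,\kappa_6,\dots\},\qquad\mathcal V_-=\operatorname{span}\{\kappa_3,\kappa_5,\dots\}.
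$$
Write $\mathcal V_k$ for $\mathcal V_+$ when $k$ is even and for $\mathcal V_-$ when $k$ is odd. Set
$$
\Delta(D,\tilde D)=\max_{1\le k<4n}\ \max_{w\in\mathcal V_k,\ \|w\|\le1}\Big\|\sum_jw_j\big(d_j^{\otimes k}-\tilde d_j^{\otimes k}\big)\Big\|_F.\tag{7}
$$

Let $\mathcal U_\delta$ be the tuples of laws with $\max_j\sup_{|z|\le1/\delta}|M_j(z)-M_j^0(z)|\le\delta$. Among laws with a common sub-Gaussian bound, this set contains a weak neighborhood of $\mathcal L^0$. Fix $\nu>0$. Take $K$ large enough that $\Theta(K)$ contains all models with laws $\mathcal L^0$, noise mean of norm at most one, and noise covariance at most $2\nu I$.

**Theorem 3.4 (Statistical distance for arbitrary laws).** There are $\delta,\delta_0,C>0$, independent of the dictionaries, with the following properties.

(i) If $\theta,\tilde\theta\in\Theta(K)$ have $n$ atoms and laws in $\mathcal U_\delta$, then $\Delta(D,\tilde D)\le C\,W(\theta,\tilde\theta)$.

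(ii) Suppose $\|D-\tilde D\|_F\le\delta_0$ and both models have laws $\mathcal L^0$. Give $\theta$ the noise $\mathcal N(0,\nu I)$. Give $\tilde\theta$ the Gaussian noise that matches the mean and covariance of $Y$. Then $H(\theta,\tilde\theta)\le C\,\Delta(D,\tilde D)$.

Consequently, for $\theta$ and $\tilde D$ as in (ii),
$$
\inf_{\tilde\theta}H(\theta,\tilde\theta)\asymp\Delta(D,\tilde D),\tag{8}
$$
where $\tilde\theta\in\Theta(K)$ ranges over models with dictionary $\tilde D$ and laws in $\mathcal U_\delta$. The same equivalence holds when the laws are fixed at $\mathcal L^0$.

Thus the laws affect local resolution, up to constants, only through two subspaces of $\mathbb R^n$. Uncertainty about the laws within $\mathcal U_\delta$ costs a constant factor, however degenerate the dictionary is.

For identical symmetric non-Gaussian laws, $\mathcal V_+=\mathbb R\mathbf 1$ and $\mathcal V_-=\{0\}$. Rotating a regular simplex of scale $s$ then changes the sums in (7) by $O(s^3)$. This is the mechanism found in [1].

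**Corollary 3.5 (Criterion for a coherence barrier).** Let $\mathcal R_N$ be the minimax risk in $d_H$ over the models in Theorem 3.4(i).

(i) If $\mathcal V_+=\mathbb R^n$, then $\mathcal R_N\asymp N^{-1/2}$.

(ii) If $\mathcal V_++\mathcal V_-\ne\mathbb R^n$, then $\mathcal R_N\ge cN^{-1/4}$, even when the laws are known.

In particular, for symmetric $\mathcal L^0$, the root-$N$ rate is attainable uniformly over dictionaries if and only if the $n$ sequences $(\kappa_{4,j},\kappa_{6,j},\dots)$ are linearly independent.

### 3.4 The role of light tails

Distinctness of the laws does not by itself explain these results. When the laws are unknown, one could try to hide a displacement of an atom by moving a fraction of its source to a neighboring atom. Under sub-Gaussian tails this is prevented because multiplicities of zeros are integers. For infinitely divisible sources it is possible.

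**Proposition 3.6 (Barrier for infinitely divisible codes).** Drop the sub-Gaussian assumption, and let $n=q=2$ and $\xi\sim\mathcal N(0,I_2)$. Let $X_1$ be arbitrary and let $X_2$ be infinitely divisible with finite fourth moment. Over all dictionaries and any weak neighborhood of these laws, the minimax risk in $d_H$ is at least $cN^{-1/4}$. The competing laws have exponential tails whenever the original laws do.

Bernoulli–Laplace coefficients are an example. Their characteristic function $\{1+(1-p)t^2\}/(1+t^2)$ has the nonnegative Lévy density $(e^{-|y|}-e^{-|y|/\sqrt{1-p}})/|y|$. The barrier therefore persists for distinct $p_1,p_2$, although the cumulant sequences are linearly independent.

### 3.5 Overview of the regimes

| Coefficient laws | Information supplied | Worst-case error over dictionaries |
|---|---|---|
| Sub-Gaussian and coprime (generic) | Only $K,R$ | $O(\sqrt{q/N})$ |
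| Sub-Gaussian, $\mathcal V_+=\mathbb R^n$ | A fixed neighborhood | $\asymp N^{-1/2}$ |
| Sub-Gaussian, symmetric, $\mathcal V_+\ne\mathbb R^n$ | The exact laws | $\gtrsim N^{-1/4}$ |
| Two sources, one infinitely divisible | A fixed neighborhood | $\gtrsim N^{-1/4}$ |

## 4. Zero Probing for Bank-Free Calibration

The correspondence (5) is a statistical benchmark. The atoms can also be computed directly, because the gradient of the moment generating function at a simple zero is parallel to an atom. Given a unit probe $u$ and a radius $\varrho$, *zero probing* has two steps.

1. Find the zeros $\hat z$ of $\hat f(z)=N^{-1}\sum_ie^{zu^\top Y_i}$ in the disc $|z|\le\varrho$.
2. For each simple zero, report the line spanned by
$$
\operatorname{Re}\frac{\sum_iY_i\,e^{\hat zu^\top Y_i}}{\sum_i(u^\top Y_i)\,e^{\hat zu^\top Y_i}}.\tag{9}
$$

Apart from the scalar root search, the cost is $O(Nq)$ per reported line. An atom may be reported more than once.

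**Theorem 4.1 (Accuracy of zero probing).**

(i) Let $\theta\in\Theta(K,R)$. Suppose the zeros of $f_u$ in $|z|\le4\varrho$ are simple and at least $\gamma_0$ apart. There is $C=C(K,\varrho,\gamma_0,\alpha)$ such that, for $N\ge Cq$, the following holds with probability at least $1-\alpha$. Every reported line is within $C\sqrt{q/N}$ of an atom, and every atom with $|u^\top d_j|\ge2R/\varrho$ is within that distance of a reported line.

(ii) Fix coprime laws. In each of the following cases, $\varrho$ and $\gamma_0$ can be chosen independently of $D$ so that (i) applies and covers all atoms:

- $u$ lies within a sufficiently small fixed distance of every atom, as the axis of a coherent block does;
- $q$ is fixed and $u$ is uniform on the sphere, outside an event of probability at most $\alpha$.

## 5. Discussion and Scope

The results concern rates, and the constants have not been optimized. Although $n$ does not enter Theorem 3.1 directly, $K$ grows with the number of atoms near one direction. The constant from the proof can be exponential or worse in that number. It must also diverge as the laws become identical, by the lower bounds of [1, 2]. The constants in Theorem 3.4 come from compactness arguments in fixed dimension.

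Independence of the coefficients is essential to (4). We do not claim that the bound $1/(\sqrt Ns\eta)$ is sharp for every $\eta$. Efficient choice of probes for many blocks in high dimension remains open.

## 6. Conclusion

For independent sub-Gaussian codes, the coefficient laws decide whether coherence slows calibration. For generic laws it does not: every dictionary can be learned at rate $\sqrt{q/N}$ without knowing the laws, and honest physical-support inference inherits that rate. For the remaining laws, (8) determines which nearby dictionaries are hard to distinguish.

# Supplementary Material

## S1. Proofs of the Statistical Results

We abbreviate $\mathcal A=\mathcal A(\theta)$, $\tilde{\mathcal A}=\mathcal A(\tilde\theta)$ and $W=W(\theta,\tilde\theta)$. If two models have the same laws and the same noise $\mathcal N(0,\nu I)$, convexity gives
$$
\mathrm{KL}(\theta\,\|\,\tilde\theta)\le\mathbb E\|(D-\tilde D)X\|^2/(2\nu).\tag{S1}
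$$

### S1.1 Separation and the calibration statistic

*Proof of Lemma 2.2.* Projecting orthogonally to $\tilde d$ gives the first bound. The squared norm is an affine function of $d^\top\tilde d\in[-1,1]$. Its endpoint values $|1/\zeta\pm1/\tilde\zeta|^2$ give the second. ∎

*Proof of Proposition 2.3.* (i) Since $|u^\top Y|\le\sum_j|X_j|+|u^\top\xi|$, one $K$ works for all dictionaries. Each $M_j$ has a zero, and only finitely many zeros have modulus at most $4R$. Two constellation points from the same atom are at distance $|1/\zeta-1/\tilde\zeta|>0$. Points from different atoms are separated by the second bound of Lemma 2.2. Neither bound involves $D$.

(ii) The function $g_j(z)=\mathbb Ee^{zV_j}$ is entire and nonconstant, and the zeros of $M_j$ are the solutions of $g_j(z)=1-1/p_j$. Zeros exist because $X_j$ is nonconstant and has an atom. They are simple unless $1-1/p_j$ is one of the countably many critical values of $g_j$. Given $p_i$, the condition $M_j(\pm\zeta)\ne0$ at all zeros of $M_i$ excludes countably many $p_j$. Fubini's theorem gives the first claim.

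For Gaussian amplitudes the zeros are simple and are given by
$$
\zeta^2/2=\ell_j+i\pi(2k+1),\qquad\ell_j=\log\frac{1-p_j}{p_j},\quad k\in\mathbb Z.\tag{S2}
$$
This gives the second claim. ∎

*Proof of Lemma 2.4.* We use the following case of [14, Corollary 5.1]. For a pointwise measurable class of sets with VC dimension $v$ and probabilities at most $2b^2$, where $0<b\le1$,
$$
\mathbb E\sup_A|\mathbb P_N(A)-\mathbb P(A)|\le C\Big\{b\sqrt{v\log(e/b)/N}+v\log(e/b)/N\Big\}.
$$
Apply it to the half-spaces $\{y:u^\top y>t'\}$ with $\|u\|=1$ and $t'\ge t$. Here $v\le q+1$ and $b=e^{-t^2/(2K^2)}$. If $b\ge\sqrt{q/N}$, we obtain
$$
\mathbb E\sup_u|\widehat G_u(t)-G^\theta_u(t)|\le C\sqrt{q/N}\;b\log(e/b).
$$
Otherwise $\widehat G_u(t)=0$, and the same bound follows from $G^\theta_u(t)\le2b^2$. Multiplying by the weight $b^{-1/2}$ and integrating in $t$ proves the first claim.

By Cauchy–Schwarz, each such half-space satisfies
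$$
|\mathbb P_\theta(A)-\mathbb P_{\tilde\theta}(A)|\le H\{\mathbb P_\theta(A)^{1/2}+\mathbb P_{\tilde\theta}(A)^{1/2}\}\le2\sqrt2\,bH.
$$
Integration proves the second claim. ∎

### S1.2 Stability of the zero constellation

For a unit vector $u$, integration by parts gives
$$
f_u(z)=1+z\int_0^\infty\{e^{zt}G^\theta_u(t)-e^{-zt}G^\theta_{-u}(t)\}\,dt.
$$
Hence, on $\Theta(K)$,
$$
|f_u(z)-1|\le2\sqrt\pi K|z|e^{K^2|z|^2/4},\qquad|f_u(z)-\tilde f_u(z)|\le2|z|e^{K^2|z|^2}W.\tag{S3}
$$
Rescaling $z$ gives corresponding bounds for $\|u\|\le2$. The first bound is less than one for $|z|\le1/(4K)$. Taking $u=d_j$ therefore shows that
$$
\|a\|\le4K\qquad\text{for all }a\in\mathcal A.\tag{S4}
$$

The next lemma says that $f_u$ can be small only near its zeros.

**Lemma S1 (Minimum modulus).** For $\lambda>0$ there are $L,c>0$, depending only on $K,\lambda$, such that the following holds for $\theta\in\Theta(K)$ and real $u$ with $\|u\|\le2$. At most $L$ points of $\mathcal A$ satisfy $|u^\top a|\ge\lambda$, and
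$$
|f_u(z)|\ge c\prod_{a\in\mathcal A:\ |u^\top a|\ge\lambda}|1-zu^\top a|,\qquad|z|\le\frac1{2\lambda}.
$$

*Proof.* By (S3), $|f_u|\le\Phi=\Phi(K,\lambda)$ on $|z|\le3/\lambda$. Let $l$ be the number of factors, and set $g=f_u/\prod(1-zu^\top a)$. This function is entire, has no zero in $|z|\le1/\lambda$, and satisfies $g(0)=1$.

On $|z|=3/\lambda$ every factor has modulus at least two. The maximum principle gives $|g|\le2^{-l}\Phi$ on the disc, so $l\le\log_2\Phi$. The function $\log(\Phi/|g|)$ is nonnegative and harmonic on $|z|<1/\lambda$. Harnack's inequality bounds it by $3\log\Phi$ on the disc of half that radius. Thus $|g|\ge\Phi^{-2}$ there. ∎

We now evaluate one model's transform at a zero of the other.

**Lemma S2 (Product inequality).** Let $\theta,\tilde\theta\in\Theta(K)$, and let $b\in\tilde{\mathcal A}$ have $\|b\|\ge\lambda>0$. Then
$$
\prod_{a\in\mathcal A:\ \|a-b\|\le\lambda/2}\|a-b\|\le CW,
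$$
where an empty product equals one. Both $C$ and a bound $L$ on the number of factors depend only on $K,\lambda$.

*Proof.* Let $u_0$ be the atom that generates $b$, so that $|u_0^\top b|=\|b\|$. Put
$$
\mathcal B=\{a\in\mathcal A:|u_0^\top a|\ge\lambda/2\}.
$$
This multiset contains every point in the product. It has at most $L$ members by Lemma S1.

We claim that some real $u$ satisfies
$$
\|u-u_0\|\le\frac\lambda{32K},\qquad|u^\top(a-b)|\ge c\|a-b\|\quad(a\in\mathcal B).\tag{S5}
$$
For $a\ne b$ in $\mathcal B$, let $e_a$ be the unit vector along the longer of $\operatorname{Re}(a-b)$ and $\operatorname{Im}(a-b)$. Then $|u^\top(a-b)|\ge|u^\top e_a|\,\|a-b\|/\sqrt2$. Draw $u-u_0$ uniformly from the ball of radius $\lambda/(32K)$ in $\operatorname{span}\{e_a\}$, a space of dimension at most $L$. Each slab $\{|u^\top e_a|<\varepsilon\}$ has probability at most $C(K,\lambda)\varepsilon$. A union bound proves (S5).

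By (S4), $\|u\|\le2$, and replacing $u_0$ with $u$ moves every projected constellation point by at most $\lambda/8$. Therefore
$$
|u^\top b|\ge\tfrac78\lambda,\qquad|u^\top a|\ge\tfrac38\lambda\ \ (a\in\mathcal B),\qquad|u^\top a|\le\tfrac58\lambda\ \ (a\in\mathcal A\setminus\mathcal B).
$$
Take $z=1/(u^\top b)$. Then $\tilde f_u(z)=0$ and $|z|\le2/\lambda$. By (S3) and Lemma S1 at level $\lambda/4$,
$$
CW\ge|f_u(z)|\ge c\prod_{|u^\top a|\ge\lambda/4}\frac{|u^\top(b-a)|}{|u^\top b|}.
$$
This product has boundedly many factors and includes all of $\mathcal B$. Factors outside $\mathcal B$ are at least $2/7$. Factors in $\mathcal B$ are at least $c\|a-b\|$, by (S4) and (S5). Absorbing those with $\|a-b\|>\lambda/2$ into the constant completes the proof. ∎

*Proof of Theorem 3.1.* Since $d_H\le1$, we may assume that $W$ is smaller than any prescribed constant depending on $K,R,\gamma$. Put $\lambda=1/(2R)$.

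Let $b\in\tilde{\mathcal A}$ have norm at least $\lambda$. The points in the product of Lemma S2 have norm at least $1/(4R)$, so they are $\gamma$-separated. The product is nonempty because $CW<1$. All its factors except possibly the smallest are at least $\gamma/2$. Hence
$$
\|a'-b\|\le CW\quad\text{for some }a'\in\mathcal A\text{ with }\|a'\|\ge1/(4R).\tag{S6}
$$

Conversely, let $a\in\mathcal A$ have norm at least $1/R$. Lemma S2 with the models exchanged gives $b\in\tilde{\mathcal A}$ with $\|a-b\|\le\min\{\lambda/2,(CW)^{1/L}\}$. Then $\|b\|\ge\lambda$, so (S6) applies. For small $W$, the resulting $a'$ satisfies $\|a'-a\|<\gamma$ and therefore equals $a$. Thus $\|a-b\|\le CW$.

By Assumption 2.1(b), every atom of either model generates a point of norm at least $1/R$. We have matched that point within $CW$ in the other constellation. By Lemma 2.2, the corresponding atoms are within $RCW$ in $d_{\rm pr}$. ∎

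### S1.3 Coverage and resolution

*Proof of Theorem 3.2.* (i) By Lemma 2.4, Markov's inequality and independence, the true parameter satisfies both constraints in (5) with probability at least $1-\alpha$.

(ii) On this event, every retained $\tilde\theta$ has $W\le2\epsilon_N$. Theorem 3.1 gives $d_H(D,\tilde D)\le\rho_N$. For each $i\in\tilde S$, choose $\pi(i)$ such that $\tilde d_i$ is within $\rho_N$ of the line $[d_{\pi(i)}]$, and set $S'=\pi(\tilde S)$. The retained target is then within $\rho_N$ of $\vartheta(D,S')$. Moreover, $\tilde D_{\tilde S}\tilde x$ is within $r\beta_+\rho_N$ of $\operatorname{span}D_{S'}$ and within $2\tau_{T,q}$ of $D_Sx$. This proves (6).

(iii) The maps $u\mapsto G_u^\theta$ are continuous from the sphere into a weighted $L^1$ space. Hence $\Theta(K,R)$ has a $W$-dense sequence. Let $\hat\theta$ be its first member that minimizes $\|\widehat G-G^{\hat\theta}\|_K$ up to $1/N$. Then
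$$
W(\theta,\hat\theta)\le2\|\widehat G-G^\theta\|_K+1/N,
$$
and Lemma 2.4 and Theorem 3.1 give the upper bound.

A spherical cap of small radius $h$ contains at least $16e^q$ lines that are $ch$-separated. By (S1), the corresponding one-atom experiments have pairwise divergence at most $CNh^2$. Fano's inequality with $h=c'(1\wedge\sqrt{q/N})$ gives the lower bound. ∎

### S1.4 Stable sums without separation

When constellation points collide, the individual points are no longer Lipschitz functions of the observation law. Sums of holomorphic functions of the points still are.

**Lemma S3 (Holomorphic sums).** Fix $q$ and $K$. Let $\Omega\subset\mathbb C^q\setminus\{0\}$ be open, let $E\subset\Omega$ be compact, and let $F$ be holomorphic on $\Omega$. There is $C$ such that
$$
\Big|\sum_{a\in\mathcal A\cap\Omega}F(a)-\sum_{a\in\tilde{\mathcal A}\cap\Omega}F(a)\Big|\le CW
$$
whenever $\theta,\tilde\theta\in\Theta(K)$ and $(\mathcal A\cup\tilde{\mathcal A})\cap\Omega\subset E$.

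*Proof.* Suppose instead that there are pairs $(\theta_m,\tilde\theta_m)$ for which the left side exceeds $mW_m$.

*Clusters.* List each constellation in order of nonincreasing norm, padding with zeros if it is finite. Lemma S1, applied to the coordinate directions, shows that the $i$th point tends to zero as $i\to\infty$, uniformly in $m$. By (S4) and a diagonal argument, we may assume that both lists converge as $m\to\infty$, uniformly in $i$.

The limits, together with zero, form a countable compact set $\mathcal X$. Each nonzero point of $\mathcal X$ is isolated and is the limit for finitely many indices. For large $m$, the hypothesis implies that a point lies in $\Omega$ exactly when its limit lies in the finite set $\mathcal X\cap E$. It suffices to bound by $CW_m$ the contribution of the clusters $\mathcal C_m,\tilde{\mathcal C}_m$ that converge to one $\bar a\in\mathcal X\cap E$.

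*Projected power sums.* The set $\mathcal X\setminus\{\bar a\}$ is countable and compact. There are therefore $\varepsilon_0>0$ and a nondegenerate real cube $Q\subset\{\|u\|\le2\}$ such that
$$
|u^\top(\bar a-a')|\ge3\varepsilon_0\qquad(u\in Q,\ a'\in\mathcal X\setminus\{\bar a\}).
$$
In particular $|u^\top\bar a|\ge3\varepsilon_0$. Fix $0<\varepsilon\le\varepsilon_0$, and put $h(w)=f_u(1/w)$ and $\tilde h(w)=\tilde f_u(1/w)$.

For large $m$, the zeros of $h$ and $\tilde h$ inside the circle $|w-u^\top\bar a|=\varepsilon$ are exactly the projected cluster points. All projected constellation points are at least $\varepsilon/2$ from that circle. Lemma S1 at level $\varepsilon_0$ gives $|h|,|\tilde h|\ge c$ on the circle. By (S3) and Cauchy's estimate, $|h'/h-\tilde h'/\tilde h|\le CW_m$ there. Integrating against $(w-u^\top\bar a)^l$ yields
$$
\Big|\sum_{a\in\mathcal C_m}\{u^\top(a-\bar a)\}^l-\sum_{a\in\tilde{\mathcal C}_m}\{u^\top(a-\bar a)\}^l\Big|\le C\varepsilon^lW_m\tag{S7}
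$$
for all $l\ge0$ and $u\in Q$. The constant may depend on $\varepsilon$, but not on $l,u,m$.

*Summation.* A polynomial of degree $l$ bounded by one on $Q$ has coefficients at most $A^l$, where $A$ depends only on $Q$. This follows from Chebyshev expansion in each variable. Applying it to (S7), as a polynomial in $u$, gives
$$
\Big|\sum_{\mathcal C_m}(a-\bar a)^\beta-\sum_{\tilde{\mathcal C}_m}(a-\bar a)^\beta\Big|\le C(A\varepsilon)^{|\beta|}W_m
$$
for every multi-index $\beta$. Choose $\varepsilon$ so that the Taylor series of $F$ at $\bar a$ converges absolutely at polyradius $A\varepsilon$. Summing against its coefficients bounds the contribution of the clusters by $CW_m$ for large $m$. This is a contradiction. ∎

### S1.5 The coherent block

*Proof of Corollary 3.3.*

*Dictionary radius.* For two models in the class, $d_H(D,\tilde D)\le2C_0s$. Proposition 2.3, (S2) and Theorem 3.1 also give $d_H(D,\tilde D)\le C_\eta W$.

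For the third bound, apply Lemma S3 on
$$
\Omega=\{a:a^\top a\ne0,\ |\operatorname{Im}(2a^\top a)^{-1}-\pi|<1\}.
$$
By (S2), each atom generates exactly two points in $\Omega$. They lie in a compact subset that does not depend on $s$ or $\eta$. At these points, $aa^\top/(a^\top a)=d_jd_j^\top$ and $(2a^\top a)^{-1}-i\pi=\ell_j$. With $\Lambda=\operatorname{diag}(\ell_j)$, we obtain
$$
\|DD^\top-\tilde D\tilde D^\top\|+\|D\Lambda D^\top-\tilde D\tilde\Lambda\tilde D^\top\|\le CW.
$$

We now use a matrix-pencil argument, as in second-order blind identification [15]. Put $A=D^{-1}\tilde D$ and $\varepsilon=W/s^2$. Then
$$
AA^\top=I+O(\varepsilon),\qquad A\tilde\Lambda A^\top=\Lambda+O(\varepsilon).
$$
If $\varepsilon\le c\eta$, then also $A^\top A=I+O(\varepsilon)$. Hence $A\tilde\Lambda=\Lambda A+O(\varepsilon)$, that is, $|A_{ij}|\,|\ell_i-\tilde\ell_j|\le C\varepsilon$. The $\ell_i$ are $4\eta$-separated, so each column of $A$ has at most one entry exceeding $C\varepsilon/\eta$ in modulus. Near-orthogonality then puts $A$ within $C\varepsilon/\eta$ of a signed permutation matrix.

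Since $\tilde d_j=\sum_iA_{ij}d_i$ and all atoms are within $2C_0s$ of each other,
$$
d_H(D,\tilde D)\le Cs\varepsilon/\eta=CW/(s\eta).
$$
If $\varepsilon>c\eta$, this inequality follows from $d_H\le2C_0s$.

*Upper bound.* Restrict (5) to the present class, and report a fixed singleton if it is empty. Any two retained dictionaries are within $\rho$, where $\rho$ is the claimed upper bound up to constants. If $S'\ne S$ and $|S'|\le r$, then $\operatorname{dist}(D_Sx,\operatorname{span}D_{S'})\ge c_0\beta_-s$. For large $Ts^2$, we have $2\tau_{T,q}<c_0\beta_-s/2$.

If $r\beta_+\rho\le c_0\beta_-s/2$, the argument of Theorem 3.2(ii), applied to two retained explanations, bounds the diameter by $\rho$. Otherwise the diameter is at most $2C_0s\le C\rho$.

*Lower bound.* We use the compensated rotation of [1]. Let $v_1,\dots,v_q$ be the unit vertices of a centered regular simplex in $u_\star^\perp$, and let $1\in S$. The vectors $v_1$ and $w=\sum_{j\in S}v_j$ are linearly independent. Since $q-1\ge3$, there is a family $O_h$ of planar rotations of $u_\star^\perp$ that fixes $w$ and moves $v_1$.

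Set $d_j(h)=\sqrt{1-s^2}\,u_\star+sO_hv_j$, and take equal deployment coefficients. These dictionaries belong to the class, and the deployment law does not depend on $h$. For small $h>0$, the targets at $0$ and $h$ are at least $csh$ apart. By (S1), the calibration divergence is at most $CNs^2h^2$.

A valid correspondence contains both targets with probability at least $1-2\alpha-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the two experiments. Taking $h=c\min\{1,(\sqrt Ns)^{-1}\}$ and using Pinsker's inequality proves the bound. ∎

### S1.6 Arbitrary coefficient laws

*Proof of Theorem 3.4(i).* Let $o(\zeta)\in\mathbb Z^n$ list the orders of vanishing of $M^0_1,\dots,M^0_n$ at $\zeta$. These entire functions have order at most two. For $k\ge3$, Hadamard's factorization therefore gives the absolutely convergent expansion
$$
\kappa_k=-(k-1)!\sum_{\zeta\ne0}\zeta^{-k}o(\zeta)=-\frac{(k-1)!}2\sum_{\zeta\ne0}\zeta^{-k}\{o(\zeta)+(-1)^ko(-\zeta)\}.
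$$
Hence there is a finite set $\mathcal T\subset\mathbb C\setminus\{0\}$ such that $\mathcal V_k$ lies in the span of the vectors $o(\zeta)+(-1)^ko(-\zeta)$, $\zeta\in\mathcal T$. It suffices to bound the tensors in (7) for these weight vectors.

Fix $\zeta\in\mathcal T$. For $0<\varepsilon<|\zeta|^{-2}/2$, the set $\{z:|z^{-2}-\zeta^{-2}|\le2\varepsilon\}$ has two components, around $\zeta$ and $-\zeta$. Choose $\varepsilon$ so that it contains no zero of any $M_j^0$ other than $\pm\zeta$. For small $\delta$ and laws in $\mathcal U_\delta$, Rouché's theorem shows that $M_j$ has exactly $o_j(\pm\zeta)$ zeros in the respective components. All of them satisfy $|z^{-2}-\zeta^{-2}|\le\varepsilon$.

Apply Lemma S3 entrywise with
$$
\Omega=\{a:|a^\top a-\zeta^{-2}|<2\varepsilon\},\qquad E=\{a:|a^\top a-\zeta^{-2}|\le\varepsilon,\ \|a\|\le4K\},
$$
and $F(a)=(a/\sqrt{a^\top a})^{\otimes k}$. Use the branch of the square root that takes $\zeta^{-2}$ to $1/\zeta$. If $a=d_j/z$ with $z$ near $\pm\zeta$, then $F(a)=(\pm d_j)^{\otimes k}$. Thus
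$$
\sum_{a\in\mathcal A\cap\Omega}F(a)=\sum_j\{o_j(\zeta)+(-1)^ko_j(-\zeta)\}\,d_j^{\otimes k}.
$$
The same identity, with the same weights, holds for $\tilde\theta$. Lemma S3 gives (i). ∎

*Proof of Theorem 3.4(ii).* After subtracting the common mean, we may assume that the coefficients and noises are centered. Treat $\omega=(D,\Sigma)$ as a complex variable, with $\Sigma$ symmetric. Fix a real dictionary $D_0$ and a small open polydisc $\Pi$ centered at $(D_0,\nu I)$. Define
$$
\psi_\omega(y)=\mathbb E\,\phi_\Sigma(y-DX),
$$
where $\phi_\Sigma$ is the Gaussian density, continued analytically in its arguments.

*Step 1: an envelope.* Fix $0<\varepsilon<1/(6\nu)$ with $\mathbb Ee^{3\varepsilon\|X\|^2}<\infty$. Put $v=y-D_0X$ and
$$
\phi_\pm=\exp\{-\|v\|^2/(2\nu)\pm\varepsilon(\|v\|^2+\|X\|^2)\},\qquad\psi_\pm(y)=\mathbb E\phi_\pm.
$$
The exponent of $\phi_\Sigma(y-DX)$ is a quadratic form in $(v,X)$ whose coefficients are continuous in $\omega$. For small $\Pi$, it follows that $\psi_\omega(y)$ is holomorphic in $\omega$, that $|\psi_\omega|\le C\psi_+$ on $\Pi$, and that $\psi_\omega\ge c\psi_-$ for real $\omega\in\Pi$. By Cauchy–Schwarz,
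$$
\int\psi_+^2/\psi_-\,dy\le\mathbb E\int\phi_+^2/\phi_-\,dy<\infty.\tag{S8}
$$

*Step 2: division by cumulant differences.* The cumulant tensors
$$
\mathsf K_2=\Sigma+D\operatorname{Cov}(X)D^\top,\qquad\mathsf K_k=\sum_j\kappa_{k,j}d_j^{\otimes k}\quad(k\ge3)
$$
are polynomials in $\omega$. Consider the polynomial ideal generated by all entries of $\mathsf K_k(\omega)-\mathsf K_k(\tilde\omega)$. By Hilbert's basis theorem, finitely many of these entries, say $h_1,\dots,h_l$, generate it.

Let $\mathcal I$ be the ideal that $h_1,\dots,h_l$ generate in the holomorphic functions on $\Pi\times\Pi$. By Cartan's theorems, a finitely generated ideal of holomorphic functions on a polydisc is closed under locally uniform convergence [16, Sections 6.3 and 7.2]. The open mapping theorem for Fréchet spaces then gives a constant $C$ with the following property. Every bounded $F\in\mathcal I$ can be written as $\sum_i g_ih_i$, where $|g_i|\le C\sup_{\Pi\times\Pi}|F|$ on the concentric polydisc of half the radius.

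We claim that $\psi_\omega(y)-\psi_{\tilde\omega}(y)\in\mathcal I$ for every $y$. The function $\varphi_\omega(t)=e^{-t^\top\Sigma t/2}\,\mathbb Ee^{it^\top DX}$ is entire in $(t,\omega)$. Its Taylor coefficients in $t$ are polynomials in the cumulants. Since $\mathcal I$ is closed, $\varphi_\omega(t)-\varphi_{\tilde\omega}(t)\in\mathcal I$ for each $t$.

For small $\Pi$ and real $t$, sub-Gaussianity gives $|\varphi_\omega(t)|\le Ce^{-\nu\|t\|^2/8}$. The Fourier inversion integral thus converges uniformly on $\Pi$. It equals $\psi_\omega(y)$ for real $\omega$, and hence for all $\omega\in\Pi$. Closedness of $\mathcal I$ proves the claim.

For real $\omega,\tilde\omega$ in the half polydisc, we conclude that
$$
|\psi_\omega(y)-\psi_{\tilde\omega}(y)|\le C\psi_+(y)\max_i|h_i(\omega,\tilde\omega)|.
$$
By (S8), $H\le C\max_i|h_i(\omega,\tilde\omega)|$.

*Step 3: reduction to $\Delta$.* The second cumulants agree by the choice of noise. Fix $k\ge3$ and a unit vector $u$. Divide $y^k$ by the even monic polynomial
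$$
\prod_j\{y^2-(u^\top d_j)^2\}\{y^2-(u^\top\tilde d_j)^2\}.
$$
The remainder has degree below $4n$, has the parity of $k$, and has coefficients bounded in terms of $k$ and $n$. It agrees with $y^k$ at every $u^\top d_j$ and $u^\top\tilde d_j$. Its constant term cancels in differences, and $\kappa_k\in\mathcal V_k$. Therefore
$$
\Big|\sum_j\kappa_{k,j}\{(u^\top d_j)^k-(u^\top\tilde d_j)^k\}\Big|\le C_k\,\Delta(D,\tilde D).
$$
By polarization, each $|h_i|$ is at most $C\Delta(D,\tilde D)$.

Finally, cover the compact set of points $(D,\nu I)$ by finitely many polydiscs of a quarter of the radius. For small $\delta_0$, both parameters in (ii) lie in one of the corresponding half polydiscs. This proves (ii). Part (i) and Lemma 2.4 then give (8). ∎

*Proof of Corollary 3.5.* If $\mathcal V_+=\mathbb R^n$, take $k=2$ and coordinate vectors $w$ in (7). This gives $d_H\le\Delta\le CW$. The minimum-distance estimator of Section S1.3, restricted to this class, has risk $O(N^{-1/2})$. The matching lower bound follows from (S1) by rotating a dictionary of identical atoms through an angle $cN^{-1/2}$.

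For (ii), choose a nonzero $y\in\mathbb R^n$ orthogonal to $\mathcal V_++\mathcal V_-$. Set
$$
d_j=e_1,\qquad\tilde d_j=\cos(sy_j)e_1+\sin(sy_j)e_2.
$$
The term of order $s$ in each tensor of (7) is proportional to $\sum_jw_jy_j=0$. Thus $H\le C\Delta\le Cs^2$, whereas $d_H(D,\tilde D)\ge cs$. Le Cam's two-point bound with $s=cN^{-1/4}$ finishes the proof. ∎

### S1.7 Infinitely divisible coefficients

*Proof of Proposition 3.6.* Write $X_2=J_1$ for a Lévy process $J$ independent of $X_1$. Fix a rational $t<1$ close to one, and put $b=\sqrt{1-s^2}$. Compare
$$
Y=(X_1+bJ_1,\ sJ_1)+\xi,\qquad\tilde Y=(X_1+bJ_1,\ sJ_t/t)+\xi.
$$
The first model has atoms $e_1$ and $(b,s)$. The second has atoms along $e_1$ and $(b,s/t)$, with independent coefficients $X_1+b(J_1-J_t)$ and $\|(b,s/t)\|J_t$. For $t$ near one and small $s$, these laws lie in the prescribed neighborhood. They inherit exponential tails, and the dictionaries are at least $cs$ apart.

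For a centered variable $U$, we claim that
$$
H^2\big(\mathcal N(0,1),\ \mathcal N(0,1)*\operatorname{law}(U)\big)\le C\,\mathbb EU^4.\tag{S9}
$$
Split the mixture according to whether $|U|\le1$, and use the Hermite expansion of the part with $|U|\le1$. The left side is at most
$$
2\mathbb P(|U|>1)+2\mathbb P(|U|>1)^2+2\sum_{k\ge1}\frac{(\mathbb E[U^k;|U|\le1])^2}{k!}.
$$
Each truncated moment has modulus at most $\mathbb EU^2$; for $k=1$ this uses centering. This proves (S9).

Exchangeability of increments gives $\mathbb E(J_t/t\mid J_1)=J_1$. Apply (S9), conditionally on $(X_1,J_1)$, to $U=s(J_t/t-J_1)$. By convexity, the two observation laws satisfy $H^2\le Cs^4$. Le Cam's bound with $s=cN^{-1/4}$ completes the proof. ∎

## S2. Analysis of Zero Probing

*Proof of Theorem 4.1.* (i) Write $f=f_u$. Let $g(z)=\mathbb E[Ye^{zu^\top Y}]$, with empirical version $\hat g$. Coordinatewise Cauchy–Schwarz gives $\mathbb E\|Y\|^2e^{6\varrho|u^\top Y|}\le Cq$. Cauchy's formula on $|z|=3\varrho$ and Markov's inequality then show that, with probability at least $1-\alpha$,
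$$
\sup_{|z|\le2\varrho}\big(|\hat f(z)-f(z)|+\|\hat g(z)-g(z)\|\big)\le\varepsilon:=C\sqrt{q/N}.
$$
The condition on $N$ makes $\varepsilon$ as small as needed. Testing against real unit vectors shows that $\|g\|$ and $\|g'\|$ are bounded on this disc independently of $q$.

Let $\mathcal Z$ be the set of zeros of $f$ in $|z|\le4\varrho$. Lemma S1 and the separation of $\mathcal Z$ give
$$
|f(z)|\ge c\min\{1,\operatorname{dist}(z,\mathcal Z)\},\qquad|z|\le2\varrho.
$$
This has three consequences.

- Every zero of $\hat f$ in $|z|\le\varrho$ is within $C\varepsilon$ of $\mathcal Z$.
- By Rouché's theorem, every $z_0\in\mathcal Z$ with $|z_0|\le\varrho/2$ is within $C\varepsilon$ of such a zero.
- Every $z_0\in\mathcal Z$ with $|z_0|<2\varrho$ satisfies $|f'(z_0)|\ge c$.

Suppose $z_0$ is a zero of the $j$th factor in (4). The vector $g(z_0)$ is the gradient of $t\mapsto\mathbb Ee^{t^\top Y}$ at $z_0u$. By the product rule, it is a multiple of $d_j$. Since $u^\top g=f'$,
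$$
\frac{g(z_0)}{u^\top g(z_0)}=\frac{d_j}{u^\top d_j},
$$
which is a real vector of norm at least one.

At a zero $\hat z$ within $C\varepsilon$ of $z_0$, we have $\|\hat g(\hat z)-g(z_0)\|\le C\varepsilon$. Thus $\hat z$ is simple, and (9) is within $C\varepsilon$ of the displayed vector. Finally, an atom with $|u^\top d_j|\ge2R/\varrho$ generates a zero of modulus at most $\varrho/2$, by Assumption 2.1(b).

(ii) In the first case take $\varrho=4R$. The relevant zeros are $\zeta/(u^\top d_j)$ with $M_j(\zeta)=0$ and $|\zeta|\le16R$. These finitely many $\zeta$ are simple and distinct, and every $u^\top d_j$ is close to one. The zeros of $f_u$ are therefore uniformly separated.

In the second case, $\mathbb P(|u^\top v|\le t\|v\|)\le C_qt$ for each nonzero $v\in\mathbb C^q$. Apply this to the $n$ atoms to choose $\varrho$ with failure probability $\alpha/2$. Then apply it, with the same failure probability, to the differences of the constellation points of norm at least $1/(4\varrho)$. By the proof of Proposition 2.3(i), the number of these points and their separation are controlled independently of $D$. The inequality
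$$
\Big|\frac1{u^\top a}-\frac1{u^\top b}\Big|\ge\frac{|u^\top(a-b)|}{16K^2}
$$
now supplies $\gamma_0$. ∎
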